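# THE OPTIMAL RATE FOR THE SPLIT FEASIBILITY PROBLEM AND MARTINGALES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the residual of a split feasibility problem can be made by a deterministic method which applies the operator and its adjoint $n$ times each, all other operations being free. Let $X$ and $Y$ be reflexive Banach spaces and let $1<p<\infty$. We prove that the optimal worst-case residual, over subspaces of $L_p(X)$ and quotients of $L_p(Y)$, is exactly a constant defined by martingales in $X$ and $Y^*$. We show that the Hilbert space rate $1/n$ is attainable in $L_p(X)$ if and only if $X$ is a UMD space, and that every $n^{-\theta}$ with $0<\theta<1$ is the optimal rate in some uniformly convex and uniformly smooth space. When the domain is uniformly convex, the martingale bound holds, up to an absolute factor, for an iteration which converges strongly to the solution of least norm.

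2020 *Mathematics Subject Classification.* 47J25, 46B09, 60G46, 90C60.

*Key words and phrases.* Split feasibility problem, optimal rate, martingale, UMD space, shrinking projection method.

## 1. Introduction

Let $E$ and $F$ be real Banach spaces, let $C\subset E$ and $D\subset F$ be nonempty, closed and convex, and let $A:E\to F$ be bounded and linear. The *split feasibility problem* of Censor and Elfving [5] asks for a point of $C\cap A^{-1}D$. The usual iterative methods use $A$ only through vectors $Av$ and $A^*w$, and the quality of a point $x\in C$ is measured by its *residual*
$$d(Ax,D)=\inf\{\|Ax-y\|:y\in D\}.$$
In Banach spaces such methods were studied by Schöpfer, Schuster and Louis [17]. By means of the shrinking projection method of [20], Takahashi [19] obtained the following theorem, where $J$ denotes a duality mapping and $P$ a metric projection.

**Theorem 1.1** ([19]). *Assume that $E$ and $F$ are uniformly convex and smooth, $A\ne0$, $C\cap A^{-1}D\ne\emptyset$ and $0<r<\|A\|^{-2}$. Starting from $x_1\in E$ and $C_1=C$, put*
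$$\begin{cases} z_n=x_n-rJ_E^{-1}A^*J_F(Ax_n-P_DAx_n),\\ C_{n+1}=\{z\in C_n:\langle z_n-z,J_E(x_n-z_n)\rangle\ge0\},\\ x_{n+1}=P_{C_{n+1}}x_1.\end{cases}$$
*Then $x_n$ tends in norm to the solution nearest to $x_1$.*

This theorem gives no rate. In Hilbert spaces a residual of order $1/n$ is reached by the method of Chambolle and Pock [6], and this order is optimal even for linear equations [15]. Hohage and Homann [10] extended the rate as follows.

**Theorem 1.2** ([10]). *Assume that $E$ and $F^*$ are smooth and have moduli of convexity of power type $2$. Then, for small constant step sizes, the means of the first $n$ iterates of the Banach space Chambolle–Pock method have primal–dual gap $O(1/n)$ on bounded sets.*

Takahashi [19] also proved a theorem for a Hilbert domain and asked whether that domain can be replaced by a Banach space. Behind this lies a question which concerns all methods at once: what is lost on leaving Hilbert space, and which property of the spaces decides it? For matrix games on simplices, the number of applications of $A$ and $A^*$ needed is known up to logarithms [12, 13]. In online learning, optimal bounds are governed by martingale type [18] and by inequalities of UMD type [9]. Those lower bounds do not transfer to our problem, in which all the information must come from one linear operator and may be requested at arbitrary points.

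In this paper we answer the question for deterministic methods, over classes of spaces closed under $L_p$-sums. Let $e_n(E,F)$ be the least worst-case residual after $n$ applications of $A$ and of $A^*$, when $\|A\|\le1$ and some solution has norm at most $1$. For reflexive $X$, $Y$ and $1<p<\infty$, we define a martingale constant $\gamma_n(X,Y)$ and prove in Theorem 3.4 that
$$\max\{e_n(E,F):E\text{ a subspace of }L_p(X),\ F\text{ a quotient of }L_p(Y)\}=\gamma_n(X,Y). \tag{1.1}$$
The value does not change if each application is replaced by finitely many simultaneous ones.

Our second main result is that the UMD property of $X$ is necessary for the rate $O(1/n)$ in $L_p(X)$, even if the constant may depend on the problem (Theorem 3.6). Its sufficiency follows quickly from (1.1). We also show that, under the hypotheses of Theorem 1.1, the optimal rate can be any power $n^{-\theta}$ with $0<\theta<1$ (Theorem 3.8). Finally, for a uniformly convex domain, we use the shrinking projection method to combine the bound $O(\gamma_n)$ with strong convergence (Theorem 3.9).

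Only applications of $A$ and $A^*$ are counted. The methods behind (1.1) come from a compactness argument, and we make no claim about their arithmetic cost.

## 2. Preliminaries

All spaces are real and nonzero unless otherwise stated, and subspaces are closed. The closed unit ball of $E$ is $B_E$. We fix $1<p<\infty$ and put $q=p/(p-1)$ and $L_p(X)=L_p([0,1];X)$. This space is isometric to the $\ell_p$-sum of countably many copies of itself. If $Y$ is reflexive, so is $L_p(Y)$, and the duals of its quotients are the subspaces of $L_q(Y^*)$; see [11].

A problem $(C,D,A)$ is *normalized* if $\|A\|\le1$ and $C\cap A^{-1}D\cap B_E\ne\emptyset$. A *method* knows $E,F,C,D$ completely. In each *step* it chooses $v\in E$ and receives $Av$, and then chooses $w\in F^*$ and receives $A^*w$. An *$n$-step method* names a point $x\in C$ after $n$ steps. An *iterative method* runs forever and names $z_n\in C$ after the $n$-th step. All choices are deterministic functions of $C$, $D$ and the earlier answers, defined whether or not a solution exists. We put
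$$e_n(E,F)=\inf_{n\text{-step methods}}\ \sup_{\text{normalized problems}}d(Ax,D).$$
In a *block step* one may choose finitely many vectors $v$, and then finitely many vectors $w$.

We call $(E,F)$ *$(n,c)$-resistant* if there are closed convex sets $C\subset B_E$, $D\subset F$, both nonempty, and a strategy for answering $n$ block steps as they are asked, with the following property. Whichever $x\in C$ is then named, there is an operator $A$ which agrees with all the answers, makes $(C,D,A)$ normalized, and satisfies $d(Ax,D)\ge c$. In this case $e_n(E,F)\ge c$, and the same bound holds for methods with block steps. Extending operators by zero, we see that resistance passes to $\ell_p$-sums having $E$ and $F$ as summands.

A *martingale* is a finite sequence $f_s=\mathbb E(f_m\mid\mathcal F_s)$, $0\le s\le m$, on a finite probability space, where $\mathcal F_0\subset\dots\subset\mathcal F_m$ and $\mathcal F_0$ need not be trivial. It is *normalized* if $\|f_m\|_p\le1$. For martingales in a dual space we use the exponent $q$ instead. Two martingales can be *mixed* with weights $\theta$ and $1-\theta$ by taking the disjoint union of the probability spaces, the component being known at time $0$.

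On the cube $[0,1]^{m+1}$, with variables numbered $0,\dots,m$, let $\mathbb E_k$ denote integration in the variables $k+1,\dots,m$. Every finite filtration can be realized on this cube: use the $k$-th variable to choose an atom of $\mathcal F_k$ inside the atom already chosen, with its conditional probability. Martingales then take the form $f_k=\mathbb E_kf_m$, and their joint distributions are unchanged.

A real matrix $(m_{st})$, $0\le s\le n+1$, $0\le t\le n$, is called *dominated* if there are normalized martingales $f_0,\dots,f_{n+1}$ in $X$ and $g_0,\dots,g_n$ in $Y^*$ such that
$$\Big|\sum_{s,t}m_{st}\xi_s\eta_t\Big|\le\Big\|\sum_s\xi_sf_s\Big\|_p\Big\|\sum_t\eta_tg_t\Big\|_q,\quad\forall\xi\in\mathbb R^{n+2},\ \eta\in\mathbb R^{n+1}. \tag{2.1}$$
By mixing and Hölder's inequality, the dominated matrices form a convex set. A *staircase matrix* is one of the form
$$m_{st}=a_s\quad(s\le t),\qquad m_{st}=b_t\quad(s>t), \tag{2.2}$$
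with real numbers $a_0,\dots,a_n,b_0,\dots,b_n$. Its *gap* is $\min_sa_s-\max_tb_t$. We define
$$\gamma_n(X,Y)=\sup\{\text{gap of }m: m\text{ is a dominated staircase matrix}\}.$$
Clearly $\gamma_n\le2$. Also $\gamma_n>0$, because martingales with linearly independent terms dominate every sufficiently small matrix.

Let $\beta_m(X)$ be the least constant such that, with $f_{-1}=0$,
$$\Big\|\sum_{s=0}^m\varepsilon_s(f_s-f_{s-1})\Big\|_p\le\beta_m(X)\|f_m\|_p$$
for all martingales in $X$ and all numbers $\varepsilon_s\in[-1,1]$. By duality, the same constant serves for $X^*$ with the exponent $q$. The space $X$ is a *UMD space* if the nondecreasing sequence $\beta_m(X)$ is bounded. This property does not depend on $p$; see [11, 16].

We shall use two known results.

**Lemma 2.1** ([8]). *Let $K$ be a nonempty compact convex set in a Hausdorff topological vector space, and let $\mathcal H$ be a family of real-valued lower semicontinuous convex functions on $K$. If every finite convex combination of members of $\mathcal H$ is nonpositive somewhere, then all members of $\mathcal H$ are nonpositive at a common point.*

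**Lemma 2.2** ([21]). *Let $\{C_k\}$ be a decreasing sequence of closed convex sets in a uniformly convex Banach space, with nonempty intersection $C_\infty$. Then $P_{C_k}x\to P_{C_\infty}x$ for every $x$.*

For normalized martingales as in (2.1), put $\varphi_f(\xi)=\|\sum_s\xi_sf_s\|_p^p$ and $\psi_g(\eta)=\|\sum_t\eta_tg_t\|_q^q$. Let $\mathcal K(X)$ and $\mathcal L(Y^*)$ be the closures of the sets of these functions under uniform convergence on bounded sets.

**Lemma 2.3.** *The following statements, and their analogues for $\mathcal L$, hold.*

(1) *$\mathcal K(X)$ is compact and convex.*

(2) *If $\varphi\in\mathcal K(X)$ and $0<\theta<1$, then $\varphi_f\ge\theta\varphi$ for some normalized martingale $f$ with linearly independent terms.*

(3) *If $E$ is a subspace of $L_p(X)$, then $\mathcal K(E)\subset\mathcal K(X)$.*

*Proof.* The functions $\varphi_f^{1/p}$ are seminorms bounded by the $\ell_1$-norm. Hence (1) follows from the Arzelà–Ascoli theorem and mixing.

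For (2), let $\varphi_{f^k}\to\varphi$, and let $f'$ be normalized with linearly independent terms. Since $\varphi_{f'}$ has a positive minimum on the unit sphere, the mixture $\theta\varphi_{f^k}+(1-\theta)\varphi_{f'}$ has the required properties for large $k$.

For (3), average the values of an $E$-valued martingale over the dyadic intervals of length $2^{-k}$. By Fubini's theorem this gives an $X$-valued martingale for which the interval is known at time $0$. Now let $k\to\infty$. □

**Lemma 2.4.** *If $1\le n\le N$, then $n\gamma_n(X,Y)\le4N\gamma_N(X,Y)$.*

*Proof.* Let $m$ be a staircase matrix with gap $c>0$, dominated by $f$ and $g$. Multiplying by independent random signs, we may assume that $f$ and $g$ have mean zero. Extend them to all integer indices, by $0$ at negative times and constantly after the last time, and extend $m$ accordingly.

Let $m'_{st}=-b_n$ if $s,t\ge n+1$, and $m'_{st}=0$ otherwise. Since $|b_n|\le1$, this matrix is dominated by martingales with a single jump at time $n+1$. The sum $m+m'$ has the form (2.2) for all integers $s,t$, where $a_j=b_j=0$ for $j\notin\{0,\dots,n\}$.

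Put $k=\lceil(N+1)/(n+1)\rceil\le2N/n$. Shift both indices of $m$ and $m'$ by $i(n+1)$, $0\le i<k$, restrict to $0\le s\le N+1$, $0\le t\le N$, and average these $2k$ matrices. The result is a dominated staircase matrix with gap at least $c/(2k)\ge nc/(4N)$. □

## 3. Main results

We need three lemmas for the proof of (1.1). The first produces the coefficients of a method. Its proof is a separation argument of the kind used in factorization theory [14]. In Euclidean spaces, methods were derived from dual certificates by Drori and Taylor [7].

A finite family $(\xi^i,\eta^i)\in\mathbb R^{n+2}\times\mathbb R^{n+1}$ is called *admissible* if, with $\lambda_{st}=\sum_i\xi^i_s\eta^i_t$, both
$$\alpha_s=\sum_{t\ge s}\lambda_{st}\quad(0\le s\le n)\qquad\text{and}\qquad\alpha'_t=-\sum_{s>t}\lambda_{st}\quad(0\le t\le n) \tag{3.1}$$
are probability vectors.

**Lemma 3.1.** *If $c>\gamma_n(X,Y)$, there is an admissible family such that*
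$$\frac1p\sum_i\varphi(\xi^i)+\frac1q\sum_i\psi(\eta^i)\le c,\quad\forall\varphi\in\mathcal K(X),\ \psi\in\mathcal L(Y^*). \tag{3.2}$$

*Proof.* Call the left side of (3.2) the *cost* of the family at $(\varphi,\psi)$. We first fix $(\varphi,\psi)$. Choose $\theta<1$ with $\gamma_n<\theta c$, and choose $f$ and $g$ by Lemma 2.3 (2). Give each matrix the norm of its bilinear form with respect to the norms $\varphi_f^{1/p}$ and $\psi_g^{1/q}$.

The gap of a staircase matrix is the minimum of $\sum_s\alpha_sa_s-\sum_t\alpha'_tb_t$ over probability vectors $\alpha,\alpha'$. By the minimax theorem, for some $\alpha,\alpha'$ this linear functional has norm at most $\gamma_n$ on the subspace of staircase matrices. Extend it with the same norm to a functional $m\mapsto\sum\lambda_{st}m_{st}$ on all matrices. Comparing coefficients gives (3.1).

The dual unit ball is the convex hull of the matrices $\xi\otimes\eta$ with $\varphi_f(\xi)=\psi_g(\eta)=1$. So $\lambda=\sum_i\mu_i\,\tilde\xi^i\otimes\tilde\eta^i$ with such vectors, where $\mu_i\ge0$ and $\sum\mu_i\le\gamma_n$. The family $(\mu_i^{1/p}\tilde\xi^i,\mu_i^{1/q}\tilde\eta^i)$ is admissible, and its cost at $(\varphi,\psi)$ is at most $\gamma_n/\theta<c$.

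Each cost is a continuous affine function on $\mathcal K(X)\times\mathcal L(Y^*)$. A convex combination of costs of admissible families, with weights $\nu_j$, is again such a cost: multiply the vectors of the $j$-th family by $\nu_j^{1/p}$ and $\nu_j^{1/q}$, and join the families. If no admissible family satisfied (3.2), Lemma 2.1 would give a point at which every cost is at least $c$. This contradicts the first part of the proof. □

The second lemma says that a deterministic choice of points can imitate a martingale. Passing to a random opponent by a minimax theorem is a standard idea in online learning [1, 9]; see also [4].

**Lemma 3.2.** *Let $K$ be a nonempty weakly compact convex subset of a Banach space $Z$. Let $\Psi:Z^{m+1}\to\mathbb R$ be continuous and convex, and suppose that $\mathbb E\Psi(f_0,\dots,f_m)\le\kappa$ for every $K$-valued martingale. Then there is a rule which assigns to each list $\ell_0,\dots,\ell_s$, $0\le s<m$, of continuous convex functions on $Z$ a point $x_s=\rho(\ell_0,\dots,\ell_s)\in K$, such that*
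$$\sum_{s<m}\big(\ell_s(x_s)-\ell_s(z)\big)+\Psi(x_0,\dots,x_{m-1},z)\le\kappa \tag{3.3}$$
*for all $\ell_0,\dots,\ell_{m-1}$ and all $z\in K$.*

*Proof.* The set of all rules is a product of copies of $K$, so it is convex and compact in the product of the weak topologies. For each $\omega=(\ell_0,\dots,\ell_{m-1},z)$, the left side of (3.3) is a lower semicontinuous convex function $h_\omega$ of the rule.

Take a probability on finitely many $\omega$. Put $f_m=z$ and $f_s=\mathbb E(z\mid\ell_0,\dots,\ell_s)$ for $s<m$. Let the rule choose $f_s$ on the lists which occur, and any point of $K$ on the others. Jensen's inequality gives $\mathbb E\ell_s(f_s)\le\mathbb E\ell_s(z)$. Hence $\mathbb Eh_\omega\le\kappa$ at this rule, and Lemma 2.1 applies to the functions $h_\omega-\kappa$. □

The third lemma turns martingales into hard problems. As in [15], the operator is built while the method runs. The rotations used in Hilbert space are replaced here by the choice of a branch in a tree of copies of a martingale.

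**Lemma 3.3.** *Let $X$ and $Y$ be reflexive. Let $U\subset L_p([0,1]^{n+2};X)$ and $W\subset L_q([0,1]^{n+1};Y^*)$ be subspaces invariant under every $\mathbb E_k$. Let $\Phi$ be a bilinear form on $U\times W$, of norm at most $1$, such that*
$$\Phi(\mathbb E_ku,w)=\Phi(\mathbb E_ku,\mathbb E_kw),\qquad\Phi(u,\mathbb E_kw)=\Phi(\mathbb E_{k+1}u,\mathbb E_kw) \tag{3.4}$$
*for all $u,w$ and $0\le k\le n$. Let $f\in B_U$ and $g\in B_W$, put*
$$a=\min_{0\le s\le n}\Phi(\mathbb E_sf,g),\qquad b=\max_{0\le t\le n}\Phi(f,\mathbb E_tg),$$
*and let $0<c<a-b$. Then there are a subspace $E$ of $L_p(X)$ and a quotient $F$ of $L_p(Y)$ such that $(E,F)$ is $(n,c)$-resistant. If $U$ and $W$ are the whole spaces, one can take $E=L_p(X)$ and $F=L_p(Y)$.*

*Proof.* After multiplying $\Phi$ by $1-\delta$ for a small $\delta>0$, we may assume that $\|\Phi\|\le1-\delta$ and $a-b\ge c+3\delta$.

We first construct the spaces and the sets. Let $\Sigma$ be the product of copies of $[0,1]$ indexed by all finite sequences of positive integers, including the empty one. As a measure space, $\Sigma$ is isomorphic to $[0,1]$. For $\sigma\in\mathbb N^{n+1}$, let $\sigma|k$ be its initial segment of length $k$, and define an isometry into $L_p(\Sigma;X)$ by
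$$(I_\sigma u)(\omega)=u(\omega_{\sigma|0},\dots,\omega_{\sigma|n+1}).$$
Let $R_\sigma:L_p(\Sigma;X)\to L_p([0,1]^{n+2};X)$ be the contraction which integrates out all the other coordinates. For $\tau\in\mathbb N^n$, define $I_\tau$ and $R_\tau$ in the same way on $Y^*$-valued functions. Both families have the following properties.

(a) $R_\sigma I_{\sigma'}=\mathbb E_k$, where $k$ is the length of the longest common initial segment of $\sigma$ and $\sigma'$.

(b) $\mathbb E_kR_\sigma$ depends only on $\sigma|k$.

(c) For fixed $\sigma|k$, we have $\|R_\sigma v-\mathbb E_kR_\sigma v\|\to0$ as $\sigma_{k+1}\to\infty$, uniformly in the later entries of $\sigma$ and in $v$ from a compact set.

Properties (a) and (b) are immediate. In (c), the difference is eventually zero if $v$ depends on finitely many coordinates, and such functions are dense.

Put
$$E=\{v:R_\sigma v\in U,\ \forall\sigma\},\qquad G=\{w:R_\tau w\in W,\ \forall\tau\},\qquad F=G^*.$$
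Then $F$ is a quotient of $L_p(\Sigma;Y)$ and $F^*=G$. By (a), $I_\sigma f\in B_E$ and $I_\tau g\in B_{F^*}$. Define $T_{\sigma\tau}:E\to F$, of norm at most $1-\delta$, by
$$\langle T_{\sigma\tau}v,w\rangle=\Phi(R_\sigma v,R_\tau w).$$
The sets are
$$C=\overline{\operatorname{co}}\,\{I_\sigma f:\sigma\in\mathbb N^{n+1}\},\qquad D=\{y\in F:\langle y,I_\tau g\rangle\le b+\delta,\ \forall\tau\in\mathbb N^n\}.$$
By (a), if $\|A-T_{\sigma\tau}\|\le\delta$, then $AI_\sigma f\in D$ and the problem $(C,D,A)$ is normalized.

Next we describe the strategy. Number the half-steps $j=1,\dots,2n$, so that values of $A$ are requested when $j$ is odd. After seeing each request we fix one entry, in the order $\sigma_1,\tau_1,\dots,\sigma_n,\tau_n$. Let $\mathcal T_j$ be the set of operators $T_{\sigma\tau}$ compatible with the first $j$ fixed entries.

Let $P_j$ be a bounded linear projection of $E$ onto the span of the vectors $v$ requested so far. Let $Q_j$ be a bounded linear projection in $F$ whose adjoint maps onto the span of the vectors $w$ requested so far. We take $P_0=0$, $Q_0=0$, $Q_j=Q_{j-1}$ for odd $j$, and $P_j=P_{j-1}$ for even $j$. With $\varepsilon=\delta/(2n)$, we choose the $j$-th entry so large that every difference $S$ of two members of $\mathcal T_j$ satisfies
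$$\|SP_j\|\le\frac{\varepsilon}{2+2\|Q_j\|}\quad(j\text{ odd}),\qquad\|Q_jS\|\le\frac{\varepsilon}{2+2\|P_j\|}\quad(j\text{ even}). \tag{3.5}$$

To see that this is possible, let $j=2k+1$. By (c) and (3.4), for large $\sigma_{k+1}$ the number $\langle T_{\sigma\tau}v,w\rangle$ is close to $\Phi(\mathbb E_kR_\sigma v,\mathbb E_kR_\tau w)$, uniformly for $v\in P_jB_E$ and $w\in B_{F^*}$. By (b), the latter number depends only on entries already fixed. For $j=2k+2$ the same argument applies with $v\in B_E$, $w\in Q_j^*B_{F^*}$ and $\Phi(\mathbb E_{k+1}R_\sigma v,\mathbb E_kR_\tau w)$.

Since
$$S-(I-Q_j)S(I-P_j)=Q_jS+(I-Q_j)SP_j=SP_j+Q_jS(I-P_j)$$
and $\mathcal T_j\subset\mathcal T_{j-1}$, the estimates (3.5) for $j-1$ and $j$ give
$$\|S-(I-Q_j)S(I-P_j)\|\le\varepsilon. \tag{3.6}$$
Pick $T_j\in\mathcal T_j$ and answer the $j$-th request with the operator $A_j$, where
$$A_1=T_1,\qquad A_{j+1}=A_j+(I-Q_j)(T_{j+1}-T_j)(I-P_j). \tag{3.7}$$
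The operator $A_{j+1}$ agrees with all the first $j$ answers.

When $x\in C$ is named, use (c) to fix $\sigma_{n+1}$ so that $\|R_\sigma x-\mathbb E_nR_\sigma x\|\le\delta$. Put $T_{2n+1}=T_{\sigma\tau}$ and define $A=A_{2n+1}$ by (3.7). Then $A$ agrees with all the answers, and (3.6) gives $\|A-T_{\sigma\tau}\|\le2n\varepsilon=\delta$. By (a), $\mathbb E_nR_\sigma x$ lies in the convex hull of $\mathbb E_0f,\dots,\mathbb E_nf$. Hence
$$\langle Ax,I_\tau g\rangle\ge\Phi(R_\sigma x,g)-\delta\ge a-2\delta.$$
Since $\|I_\tau g\|\le1$, we obtain $d(Ax,D)\ge a-b-3\delta\ge c$. □

**Theorem 3.4.** *Let $X$ and $Y$ be reflexive Banach spaces and let $1<p<\infty$.*

(i) *If $E$ is a subspace of $L_p(X)$ and $F$ is a quotient of $L_p(Y)$, then $e_n(E,F)\le\gamma_n(X,Y)$ for all $n\in\mathbb N$. In particular, $e_n(X,Y)\le\gamma_n(X,Y)$.*

(ii) *There is one such pair $(E,F)$ for which $e_n(E,F)=\gamma_n(X,Y)$ for all $n\in\mathbb N$. For this pair, allowing block steps does not lower the value.*

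*Proof.* (i) Let $c>\gamma_n(X,Y)$ and take the family of Lemma 3.1. Define convex functions on $E^{n+2}$ and $(F^*)^{n+1}$ by
$$\Psi(x_0,\dots,x_{n+1})=\frac1p\sum_i\Big\|\sum_s\xi^i_sx_s\Big\|^p,\qquad\Psi'(y_0,\dots,y_n)=\frac1q\sum_i\Big\|\sum_t\eta^i_ty_t\Big\|^q.$$
Let $\kappa$ and $\kappa'$ be the suprema of their expectations over normalized martingales. By Lemma 2.3 (3) and (3.2), $\kappa+\kappa'\le c$.

Put $C'=C\cap B_E$ and $D'=D\cap B_F$. We may assume that both are nonempty, since this holds for normalized problems. Let $h(w)=\sup\{\langle y,w\rangle:y\in D'\}$. Let $\rho$ and $\rho'$ be the rules of Lemma 3.2 for $(C',\Psi)$ and $(B_{F^*},\Psi')$. Generate $x_0,y_0,x_1,\dots,y_{n-1},x_n$, in this order, by
$$\begin{cases}\ell_s=-\sum_{t<s}\lambda_{st}\langle\,\cdot\,,A^*y_t\rangle, & x_s=\rho(\ell_0,\dots,\ell_s),\\[2pt] \ell'_t=\alpha'_th-\sum_{s\le t}\lambda_{st}\langle Ax_s,\cdot\,\rangle, & y_t=\rho'(\ell'_0,\dots,\ell'_t),\end{cases}$$
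and name $\bar x=\sum_{s=0}^n\alpha_sx_s\in C$. This uses $Ax_k$ and $A^*y_k$ only for $0\le k<n$, so it is an $n$-step method.

Let the problem be normalized, let $z\in C'\cap A^{-1}D'$ and let $w\in B_{F^*}$. Put $x_{n+1}=z$ and $y_n=w$, and evaluate $\Psi$ and $\Psi'$ at the sequences so obtained. From (3.3) we have
$$\sum_{t<s}\lambda_{st}\langle A(z-x_s),y_t\rangle+\Psi\le\kappa,$$
$$\sum_t\alpha'_t\big(h(y_t)-h(w)\big)+\sum_{s\le t}\lambda_{st}\langle Ax_s,w-y_t\rangle+\Psi'\le\kappa'.$$
Here we have included the terms with $s=n+1$ in the first line and those with $t=n$ in the second, all of which vanish. Young's inequality and $\|A\|\le1$ give
$$\sum_{s,t}\lambda_{st}\langle Ax_s,y_t\rangle=\sum_i\Big\langle A\sum_s\xi^i_sx_s,\sum_t\eta^i_ty_t\Big\rangle\le\Psi+\Psi'.$$
Adding the three inequalities and using (3.1), we get
$$\langle A\bar x,w\rangle-h(w)+\sum_t\alpha'_t\big(h(y_t)-\langle Az,y_t\rangle\big)\le c.$$
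The last sum is nonnegative because $Az\in D'$. Taking the supremum over $w$ yields $d(A\bar x,D)\le d(A\bar x,D')\le c$.

(ii) Let $0<c<\gamma_n(X,Y)$ and take a dominated staircase matrix with gap greater than $c$. Realize its martingales on cubes, and let $U$ and $W$ be the spans of the $f_s$ and of the $g_t$. By (2.1), $\Phi(f_s,g_t)=m_{st}$ defines a bilinear form of norm at most $1$. Since $\mathbb E_kf_s=f_{\min(k,s)}$ and $\mathbb E_kg_t=g_{\min(k,t)}$, the identities (3.4) follow from (2.2). Moreover, $\Phi(f_s,g_n)=a_s$ and $\Phi(f_{n+1},g_t)=b_t$ for $s,t\le n$. Thus Lemma 3.3 gives an $(n,c)$-resistant pair.

Let $E$ and $F$ be the $\ell_p$-sums of these spaces over all $n$ and all such rational $c$. Then $E$ is a subspace of $L_p(X)$, $F$ is a quotient of $L_p(Y)$, and $(E,F)$ is $(n,c)$-resistant for all these $n$ and $c$. Together with (i), this proves (ii). □

To estimate $\gamma_n$ from above, let $\Phi$ be the form of a dominated staircase matrix with gap $c$. Put $d_s=f_s-f_{s-1}$ for $s\ge1$, and $d'_t=g_t-g_{t-1}$ for $t\ge0$, where $g_{-1}=0$. By (2.2),
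$$\begin{aligned}\Phi(d_s,d'_{s-1})&=b_{s-1}-a_{s-1}\le-c&&(1\le s\le n+1),\\ \Phi(d_s,d'_s)&=a_s-b_{s-1}\ge c&&(1\le s\le n),\end{aligned}$$
and all other values $\Phi(d_s,d'_t)$ are zero. Hence
$$nc\le\sum_{s=1}^n\|d_s\|_p\|d'_s\|_q. \tag{3.8}$$
Also $\Phi\big(\sum_s(-1)^sd_s,\sum_t(-1)^td'_t\big)\ge(2n+1)c$, so that
$$\gamma_n(X,Y)\le\frac{\beta_{n+1}(X)\beta_n(Y)}{2n+1}. \tag{3.9}$$

The next lemma gives lower bounds in $L_p(X)$ itself, without subspaces or quotients.

**Lemma 3.5.** *Let $X$ be reflexive and let $c>0$. Suppose that $u_0,\dots,u_{2n+1}$ in $X$ and $w_0,\dots,w_{2n+1}$ in $X^*$ are normalized martingales for the same filtration, with*
$$\mathbb E\langle u_j,w_j\rangle=0\quad(j\text{ even}),\qquad\mathbb E\langle u_j,w_j\rangle\le-c\quad(j\text{ odd}).$$
*Then $(L_p(X),L_p(X))$ is $(n,c')$-resistant for $0<c'<c$.*

*Proof.* Realize the filtration on a cube with variables $r_0,\dots,r_{2n+1}$. Group the variables as
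$$r_0\mid r_1r_2\mid\dots\mid r_{2n-1}r_{2n}\mid r_{2n+1}$$
for $X$-valued functions, and as $r_0r_1\mid\dots\mid r_{2n}r_{2n+1}$ for $X^*$-valued functions. Identify each group with one variable by a measure isomorphism. The two filtrations are interlaced, so the form $\Phi(u,w)=\mathbb E\langle u,w\rangle$ satisfies (3.4) on the whole spaces. For $f=u_{2n+1}$ and $g=w_{2n+1}$ we have $a=0$ and $b\le-c$, and Lemma 3.3 applies. □

**Theorem 3.6.** *Let $X$ be a reflexive Banach space, let $1<p<\infty$ and let $E=L_p(X)$. Then*
$$\frac{\beta_n(X)}{4n+2}\le e_n(E,E)\le\frac{\beta_{n+1}(X)^2}{2n+1},\quad\forall n\in\mathbb N. \tag{3.10}$$
*Furthermore, the following are equivalent:*

(i) *$X$ is a UMD space;*

(ii) *$e_n(E,E)=O(1/n)$;*

(iii) *some iterative method, possibly with block steps, satisfies $\sup_n n\,d(Az_n,D)<\infty$ for each normalized problem in $(E,E)$.*

*Proof.* The upper bound follows from Theorem 3.4 and (3.9).

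For the lower bound, let $0<K<\beta_n(X)$. There are a normalized martingale $f_0,\dots,f_n$ on a space $\Omega$ and $g\in L_q(\Omega;X^*)$, with $\|g\|_q\le1$, such that
$$\sum_{j=0}^n|r_j|>K,\qquad r_j=\mathbb E\langle f_j-f_{j-1},g\rangle.$$
Multiplying all $f_j$ and $g$ by one independent random sign, we may assume that $f_{-1}=0$ is the conditional expectation of $f_n$ for the trivial field $\mathcal F_{-1}$. Put $c=K/(4n+2)$ and $k_j=\lfloor|r_j|/(2c)\rfloor$. Then
$$\sum_jk_j>(2n+1)-(n+1)=n.$$

On $\Omega\times[-1,1]$, with normalized measure, put $u(\omega,t)=f_n(\omega)$ and $w(\omega,t)=\operatorname{sgn}(t)g(\omega)$. Partition $[-1,1]$ by the points $i/k_j$ with $k_j\ge1$ and $|i|\le k_j$. Let $\nu:[-1,1]\to\{-1,0,\dots,n\}$ be constant on each interval of the partition. Let $\mathcal G_\nu$ be the finite field which reveals the interval containing $t$ and the atom of $\mathcal F_{\nu(t)}$ containing $\omega$. It increases with $\nu$, and
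$$H(\nu):=\mathbb E\langle\mathbb E(u\mid\mathcal G_\nu),w\rangle=\frac12\int_{-1}^1\operatorname{sgn}(t)\sum_{j\le\nu(t)}r_j\,dt.$$
In particular, $H(\nu)=0$ when $\nu$ is an even function.

Starting from $\nu\equiv-1$, we raise $\nu$ from $j-1$ to $j$, for $j=0,\dots,n$, as follows. If $k_j=0$, raise it everywhere at once. Otherwise divide $[0,1]$ into $k_j$ equal intervals $J$. For each $J$ in turn, raise $\nu$ first on one of $J$, $-J$ and then on the other, in the order which makes the intermediate value of $H$ equal to $-|r_j|/(2k_j)\le-c$.

In this process $H$ passes from $0$ to a value at most $-c$ at least $n+1$ times. So we can select fields $\mathcal G_0\subset\dots\subset\mathcal G_{2n+1}$ along which the conditional expectations of $u$ and $w$ satisfy the hypothesis of Lemma 3.5. Since $K$ was arbitrary,
$$(E,E)\text{ is }(n,c)\text{-resistant whenever }0<c<\beta_n(X)/(4n+2). \tag{3.11}$$
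This proves (3.10).

(i) $\Rightarrow$ (ii) follows from (3.10). For (ii) $\Rightarrow$ (iii), run methods with $1,2,4,\dots$ steps and residuals $O(2^{-k})$ one after another, always naming the latest output.

(iii) $\Rightarrow$ (i). Suppose that $X$ is not UMD. By (3.11) there are $n_1<n_2<\cdots$ such that $(E,E)$ is $(n_k,4^k/n_k)$-resistant, with sets $C_k$ and $D_k$. Identify $E$ with the $\ell_p$-sum of copies of $E$, and put
$$C=\{(v_k):2^kv_k\in C_k,\ \forall k\},\qquad D=\{(y_k):2^ky_k\in D_k,\ \forall k\}.$$
Given an iterative method, answer its requests coordinatewise. In the $k$-th coordinate follow the $k$-th strategy for $n_k$ steps. Then fix the operator $A_k$ which that strategy provides for $2^k$ times the $k$-th coordinate of $z_{n_k}$, and answer with $A_k$ afterwards.

In each coordinate the answers agree with a contraction, so the full answers belong to $E$ and $E^*$. The operator $A=\bigoplus_kA_k$ agrees with all of them, the problem $(C,D,A)$ is normalized, and
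$$n_k\,d(Az_{n_k},D)\ge n_k\,2^{-k}\,\frac{4^k}{n_k}=2^k.$$
Thus (iii) fails. □

In Hilbert spaces the bounds meet. For linear equations, compare [15].

**Corollary 3.7.** *If $H_1$ and $H_2$ are infinite-dimensional Hilbert spaces, then $e_n(H_1,H_2)=1/(2n+1)$.*

*Proof.* Take $p=2$. Since $\beta_m=1$ for a Hilbert space, Theorem 3.4 and (3.9) give the upper bound. For the lower bound, let $\varepsilon_1,\dots,\varepsilon_{2n+1}$ be independent random signs. Apply Lemma 3.5 with $X=\mathbb R$ to
$$u_j=(2n+1)^{-1/2}\sum_{i\le j}\varepsilon_i,\qquad w_j=(2n+1)^{-1/2}\sum_{i\le j}(-1)^i\varepsilon_i,$$
and note that $L_2(\mathbb R)=L_2[0,1]$ is isometric to an orthogonal summand of each $H_i$. □

Uniformly convex spaces without the UMD property were found by Pisier and by Bourgain; see [3, 16]. Thus the hypotheses of Theorem 1.1 do not guarantee the Hilbert space rate. The familiar device of interpolating with a Hilbert space gives a more precise statement.

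**Theorem 3.8.** *For every $0<\theta<1$ there is a uniformly convex and uniformly smooth Banach space $E$ such that*
$$\tfrac16\,n^{-\theta}\le e_n(E,E)\le4\,n^{-\theta},\quad\forall n\in\mathbb N.$$

*Proof.* Take $p=2$. For $m=2n+1$, consider the complex vector space with a basis $(\mathbf e_\nu)$ indexed by the sequences of signs of length less than $m$, and with the standard bilinear pairing. For $\varepsilon\in\{-1,1\}^m$ put
$$u(\varepsilon)=\sum_{j=1}^m\varepsilon_j\mathbf e_{\varepsilon|j-1},\qquad w(\varepsilon)=\sum_{j=1}^m(-1)^j\varepsilon_j\mathbf e_{\varepsilon|j-1}.$$
The number $\langle u(\varepsilon),w(\varepsilon')\rangle$ is a sum $\sum_{j\le k}(-1)^j$ plus at most one more term $\pm1$, so its modulus is at most $2$. Let
$$\|z\|_{(0)}=\max\Big\{\|z\|_\infty,\ \max_\varepsilon|\langle z,w(\varepsilon)\rangle|\Big\},$$
let $\|z\|_{(1)}$ be the Euclidean norm, and let $X_m$ be the complex interpolation space with parameter $\theta$. By interpolation [2],
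$$\|u(\varepsilon)\|_{X_m}\le2m^{\theta/2},\qquad\|w(\varepsilon)\|_{X_m^*}\le m^{\theta/2}.$$
Let $X$ be the $\ell_2$-sum of the $X_m$, regarded as a real space, and let $E=L_2(X)$. The partial sums of $u$ and $w$ are martingales, and their pairing at time $j$ is $0$ for even $j$ and $-1$ for odd $j$. After normalization, Lemma 3.5 gives $e_n(E,E)\ge\frac12m^{-\theta}\ge\frac16n^{-\theta}$.

Put $r=2/\theta$. The map $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$ has norm $1$ on $Z\oplus_\infty Z$ for every $Z$, and norm $2^{-1/2}$ on $H\oplus_2H$ for a Hilbert space $H$. Finite $\ell_2$-sums of the spaces $X_m$, and their duals, are interpolation spaces with parameter $\theta$ between a normed space and a Hilbert space. Hence they satisfy
$$\Big\|\frac{x+y}2\Big\|^r+\Big\|\frac{x-y}2\Big\|^r\le\frac{\|x\|^r+\|y\|^r}2. \tag{3.12}$$
By density, (3.12) holds in $L_2(X)$ and $L_2(X^*)$. So $E$ is uniformly convex and uniformly smooth.

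For a normalized martingale we have $\|(f_s+f_{s-1})/2\|_2\ge\|f_{s-1}\|_2$. Therefore (3.12) gives
$$\|d_s\|_2^r\le2^{r-1}\big(\|f_s\|_2^r-\|f_{s-1}\|_2^r\big),$$
and $\sum_{s\ge1}\|d_s\|_2^r\le2^r$. The same holds in $X^*$. By (3.8) and Hölder's inequality, $n\gamma_n(X,X)\le4n^{1-2/r}$, and Theorem 3.4 gives the upper bound. □

It remains open whether the lower bounds above hold for randomized methods, and whether $e_n(X,X)=O(1/n)$ already forces $X$ to be a UMD space.

We finally combine the rate $\gamma_n$ with the strong convergence of Theorem 1.1. The shrinking projection method supplies the centres around which the methods of Theorem 3.4 are run.

**Theorem 3.9.** *Let $E$ be uniformly convex, let $F$ be reflexive and put $\gamma_n=\gamma_n(E,F)$. Then there is an iterative method such that, for every normalized problem, $\{z_n\}$ converges strongly to $z_*=P_{C\cap A^{-1}D}0$ and*
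$$d(Az_n,D)\le2^{10}\gamma_n,\quad\forall n\ge3.$$

*Proof.* Let $h(w)=\sup\{\langle y,w\rangle:y\in D\}$ and $C_0=C$. For $k=0,1,\dots$ define
$$\begin{cases}u_k=P_{C_k}0,\\ w_k\in B_{F^*}\text{ with }\langle Au_k,w_k\rangle-h(w_k)=d(Au_k,D),\\ C_{k+1}=\{z\in C_k:\langle z,A^*w_k\rangle\le h(w_k)\}.\end{cases}$$
The vector $w_k$ exists by the separation theorem, and every $C_k$ contains $C\cap A^{-1}D$. By Lemma 2.2, $u_k$ converges to the point of least norm in $\bigcap_kC_k$. Since
$$d(Au_k,D)\le\langle A(u_k-u_{k+1}),w_k\rangle\to0,$$
the limit is a solution, and hence equals $z_*$. Also $\|u_k-z_*\|\le2$.

By Theorem 3.4, for each $m$ there is an $m$-step method with residual at most $2\gamma_m$. The $k$-th stage of our method begins with the step above. Then, for $j=0,\dots,k$, put $r_j=2^{1+j-k}$ and run the $2^j$-step method with the sets
$$r_j^{-1}(C-u_k)\cap B_E\qquad\text{and}\qquad r_j^{-1}(D-Au_k).$$
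If its output is $v$, put $v_{kj}=u_k+r_jv\in C$ and use one more step to compute $Av_{kj}$.

When $r_j\ge\|u_k-z_*\|$, the rescaled problem is normalized. In that case Lemma 2.4 gives
$$d(Av_{kj},D)\le2r_j\gamma_{2^j}\le16\gamma_{2^k}.$$
This always applies to $j=k$. Let $v_k=v_{kj}$ for the least $j$ with $d(Av_{kj},D)\le16\gamma_{2^k}$. Then
$$\|v_k-u_k\|\le\max\{2^{1-k},\,2\|u_k-z_*\|\},$$
and so $v_k\to z_*$.

The $k$-th stage takes $2^{k+1}+k+1\le2^{k+2}$ steps. For $n\ge3$ let $z_n=v_k$, where $k$ is the last stage completed within $n$ steps, and let $z_1=z_2=u_0$. Then $z_n\to z_*$. For $n\ge3$ we have $2^k\le n<2^{k+4}$, so Lemma 2.4 gives $\gamma_{2^k}\le64\gamma_n$. This proves the estimate. □
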